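# On the Attainable Loss of Recursively Trained Operator Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-adjoint correction of Lunz, Hauptmann, Tarvainen, Schönlieb and Arridge has a convergence guarantee provided that two losses are small along the iterates which the correction itself produces. We study how small these losses can be, in finite dimensions and for bounded random data. Under a mild non-degeneracy assumption, their mean can be made arbitrarily small exactly when the approximate backprojection determines the accurate one. The null space of a surjective approximate operator is then no obstruction, even for unstructured data.

We quantify the cost for Tikhonov regularisation, mismatched null spaces and data with a density, under explicit invertibility assumptions. With $m$ measurements and a fixed regularisation parameter, the optimal loss of $L$-Lipschitz corrections on the first two iterates has order $L^{-m/(m+1)}$. If one correction must serve an interval of parameters, the order is $(\log L)^{-1/2}$ for $m=2$, and the decay is slower than every power of $L$ for $m=3$. Extending the last statement to dimension $m$ would prove the Minkowski form of the Kakeya conjecture in $\mathbb R^m$. For longer trajectories the lower bounds persist, and the upper bounds hold with smaller exponents.

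## 1. Introduction

Many reconstruction algorithms run on a simplified forward model, because the accurate one is too slow to call at every iteration. The simplification usually discards information. One would expect a learned correction to restore it only if the data are structured enough to make it predictable. We show that this expectation fails for corrections evaluated on their own iterates, and that a different, quantitative limit takes its place.

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, and let $A,\tilde A:X\to Y$ be the accurate and the approximate linear operator. Given data $y$, we want a minimiser $\hat x$ of
$$\mathcal L(x)=\tfrac12\|Ax-y\|^2+\lambda R(x).$$
The forward-adjoint method of Lunz et al. [12] uses two maps $F:Y\to Y$ and $G:X\to X$, a step size $\mu>0$, and the iteration
$$x_0=\tilde A^*y,\qquad r_k=F(\tilde Ax_k)-y,\qquad x_{k+1}=x_k-\mu\big[G(\tilde A^*r_k)+\lambda\nabla R(x_k)\big].\tag{1.1}$$
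The forward and adjoint losses at step $k$ add up to
$$\ell_k=\|F(\tilde Ax_k)-Ax_k\|+\|G(\tilde A^*r_k)-A^*r_k\|.\tag{1.2}$$
For strongly convex $R$, their main result [12, Theorem 4.9] brings the dynamics to any given neighbourhood of $\hat x$ if these losses are small enough for all data and all iterates. To meet this hypothesis they train *recursively*, that is, on the iterates of (1.1). The quantity to be made small is
$$J_K(F,G)=\mathbb E\sum_{k=0}^K\ell_k .\tag{1.3}$$

Throughout, $(y,\lambda)$ is random, $y$ is bounded, and $\lambda\in\Lambda=[\lambda_-,\lambda_+]$ with $\lambda_->0$. Neither map is told $\lambda$ or $k$. We call $\lambda$ *fixed* if $\lambda_-=\lambda_+$. We call it *free* if $\lambda_-<\lambda_+$ and it is uniform on $\Lambda$ and independent of $y$. The free case models an advantage emphasised in [12]: the parameter can be retuned without retraining.

Our question is how far this guarantee can be pushed, that is, how small the losses can be made. If $\ker\tilde A\not\subset\ker A$, then $F\circ\tilde A$ cannot approximate $A$ uniformly, and [12, Section 2.2] relies on structure in the training set to compensate. We prove that, under the non-degeneracy Assumption 4.1, the infimum of $J_K$ is zero if and only if $A^*y$ is almost surely a function of $\tilde A^*y$. For surjective $\tilde A$ this requires no structure at all. The reason is that the two maps can use arbitrarily small errors to pass information to each other.

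We then bound the infimum $\mathcal E_K(L)$ of $J_K$ over $L$-Lipschitz maps $F,G$. In the Tikhonov setting of Assumption 2.1, which covers the downsampling example of [12], we obtain the following orders for large $L$.

| Parameter | Measurements | $\mathcal E_1(L)$ |
|---|---|---|
| fixed | any $m$ | $\asymp L^{-m/(m+1)}$ |
| free | $m=1$ | $\asymp 1$ |
| free | $m=2$ | $\asymp(\log L)^{-1/2}$ |
| free | $m=3$ | between $L^{-o(1)}$ and $O(1/\log L)$ |

An unknown $\lambda$ spreads the first iterate along a line segment, which $G$ can translate but cannot rotate. Keeping different data distinguishable therefore amounts to packing segments of many directions into a small volume. This is the Kakeya problem.

Later work on model correction is surveyed in [2]. It includes sequential correction with a few accurate evaluations [1], and a descent scheme that avoids recursive training by staying near the training samples [9]. Trade-offs between accuracy and Lipschitz constants caused by null spaces are known for a prescribed set of images [7]. In (1.3) the inputs depend on the correction, as in imitation learning [15]. We know of no earlier bounds on the optimal value of (1.3).

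The idea of signalling through a controlled state is due to Witsenhausen [17]. Our construction for fixed $\lambda$ adapts the quantisation strategies of [8, 13], and a related effect has been observed in trained networks [4]. Baire category arguments for Besicovitch sets go back to Körner [11]. The geometric estimates we use come from [3, 5, 6, 10, 16]; we prove nothing new about Kakeya sets themselves.

Section 2 reduces the first Tikhonov step to a simpler problem, and Section 3 gives two situations in which the loss cannot be small. Section 4 characterises when recursion removes this obstruction. Section 5 determines the cost, with longer trajectories deferred to Appendix A.

### Glossary

| Symbol | Meaning |
|---|---|
| $\lvert Z\rvert$, $Z^\delta$ | Lebesgue measure and open $\delta$-neighbourhood of a set $Z$ |
| $z$ determines $w$ | $w$ is almost surely equal to a Borel function of $z$ |
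| Kakeya set | compact set containing a unit segment in every direction |
| $\delta$-tube | $\delta$-neighbourhood of a unit segment |
| $\lesssim$, $\asymp$, $O(\cdot)$ | constants may depend on $A,\tilde A,R,\mu,K$ and the law of $(y,\lambda)$, but not on $L$ or on the small scales |

## 2. Correcting the first gradient step

We begin with the setting of the quantitative results. For surjective $\tilde A$, put
$$P=\tilde A\tilde A^*,\qquad N=(A\tilde A^*-I)P^{-1},\qquad M_\lambda=(1-\mu\lambda)I-\mu\tilde AA^*N.$$

**Assumption 2.1 (Tikhonov setting).**

1. $R(x)=\frac12\|x\|^2$, and $\lambda$ is either fixed or free.
2. $\tilde A$ is surjective and $\ker\tilde A\not\subset\ker A$.
3. $N$ is invertible, and so is $M_\lambda$ for every $\lambda\in\Lambda$.
4. $y$ has a bounded, compactly supported density, which is bounded below by a positive constant near the origin.

The condition on $M_\lambda$ holds for all sufficiently small step sizes.

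### 2.1. A reduced loss

Set
$$S=A\tilde A^*P^{-1},\qquad B=A-S\tilde A,\qquad D=-\mu BB^*N.$$
Then $B\tilde A^*=0$ and $BA^*=BB^*$. The null space condition gives $B\ne0$, and hence $D\ne0$.

We parametrise the data by $v=\tilde Ax_0=Py$. For maps $f,b:Y\to Y$, define
$$\varphi(v,\lambda)=\|f(v)\|+\|b(v)\|+\|f(M_\lambda v+b(v))-Dv\|.\tag{2.1}$$

**Lemma 2.2 (Reduction).** *Under Assumption 2.1, let $F,G$ be given and put $f=F-S$. There is a map $b$, independent of $\lambda$, such that $\varphi\lesssim\ell_0+\ell_1$ pointwise. It is Borel if $F$ and $G$ are.*

*Proof.* The forward loss at any $x$ equals $\|f(\tilde Ax)-Bx\|$. At $x_0$ this is $\|f(v)\|$, and $r_0=Nv+f(v)$. Put
$$e(v)=-\mu\big[G(\tilde A^*r_0)-A^*Nv\big],\qquad b=\tilde Ae.$$
Then $\|e(v)\|\lesssim\ell_0$ and $x_1=(1-\mu\lambda)x_0-\mu A^*Nv+e(v)$. Consequently
$$\tilde Ax_1=M_\lambda v+b(v),\qquad Bx_1=Dv+Be(v).\tag{2.2}$$
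The last term of (2.1) is therefore at most $\ell_1+\|Be(v)\|$. ∎

All our lower bounds come from one small region of data. Let $\Omega$ be an open ball about the origin on which the density of $v$ is bounded below, and let $\lambda_0$ be the midpoint of $\Lambda$. Choose $v_0$ with
$$Dv_0\ne0,\qquad DM_{\lambda_0}^{-1}v_0\ne0,$$
so small that $v_0$ and all $M_\lambda v_0$, $\lambda\in\Lambda$, lie in $\Omega$.

The map $\Xi(v,\lambda)=(M_\lambda v,Dv)$ has injective derivative at $(v_0,\lambda_0)$. Indeed, the equations $M_{\lambda_0}\dot v=\mu\dot\lambda v_0$ and $D\dot v=0$ force $\dot\lambda=0$ and then $\dot v=0$. We can thus fix a closed cube $U$ centred at $v_0$, a closed interval $\Lambda_0\subset\Lambda$ centred at $\lambda_0$, and $d>0$ such that:

- $\|Dv\|\ge d$ on $U$;
- $U$ and all sets $M_\lambda U$, $\lambda\in\Lambda$, lie in one compact subset of $\Omega$;
- $\Xi$ is bi-Lipschitz on $U\times\Lambda_0$, and $\mu\|v\|\,|\Lambda_0|\le1$ on $U$.

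The interval $\Lambda_0$ has positive length if $\lambda$ is free, and is a point otherwise.

### 2.2. The downsampling example

The toy case of [12, Section 2.2.1] has $n=2m$ and
$$(\tilde Ax)[i]=x[2i-1],\qquad (Ax)[i]=\tfrac14x[2i-2]+\tfrac12x[2i-1]+\tfrac14x[2i],$$
with $x[0]=0$. Here $P=I$, $N=-\frac12I$ and $M_\lambda=(1-\mu\lambda+\mu/4)I$. The second unit vector lies in $\ker\tilde A$ but not in $\ker A$. The conditions on the operators in Assumption 2.1 therefore hold for every $m$ whenever $\mu\lambda_+\le1$.

## 3. Uniform and non-recursive corrections

The hypothesis of [12, Theorem 4.9] is stated for all data. In addition, [12, Section 5.1] mentions training on the iterates of the accurate scheme as an alternative to recursion. Neither permits a small loss in our setting.

**Proposition 3.1 (Two loss floors).** *Under Assumption 2.1 there is $c>0$ with the following properties.*

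(a) *For all maps $F,G$ and every $\lambda\in\Lambda$, some $y$ in the support of the data has $\ell_0+\ell_1\ge c$.*

(b) *Let $x_1^\circ=x_0-\mu\nabla\mathcal L(x_0)$. Every Borel map $F$ satisfies*
$$\mathbb E\big[\|F(\tilde Ax_0)-Ax_0\|+\|F(\tilde Ax_1^\circ)-Ax_1^\circ\|\big]\ge c.$$

*Proof.* (a) Suppose $\varphi(\cdot,\lambda)\le\eta$ on $\Omega$. If $\eta$ is below a fixed positive constant, then $z=M_\lambda v_0+b(v_0)$ lies in $\Omega$. Hence $\|f(z)\|\le\eta$ and $\|f(z)-Dv_0\|\le\eta$, so $2\eta\ge d$. Lemma 2.2 gives the claim.

(b) The accurate step corresponds to $e=0$ in (2.2). Given $\lambda$, a change of variables shows that the expectation is at least a constant times
$$\int_U\big(\|f(M_\lambda v)\|+\|f(M_\lambda v)-Dv\|\big)\,dv\ge d|U|.\qquad∎$$

In particular, a correction with $\ell_0=0$ almost surely has $J_1\ge c$. A small total loss requires a deliberate error in the first step.

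## 4. Recursive corrections

We now show that arbitrarily small deliberate errors suffice. In this section Assumption 2.1 is replaced by the following.

**Assumption 4.1 (Non-degeneracy).** The functional $R$ is continuously differentiable, and one of the following holds:

- $\lambda$ is fixed and $\tilde A\ne0$;
- $\operatorname{rank}\tilde A\ge2$ and $\tilde A\nabla R(x_0)\ne0$ almost surely. The joint law of $(y,\lambda)$ is otherwise arbitrary.

**Remark 4.2.** Suppose $R$ is convex and minimal at the origin. Since $x_0\in\operatorname{rng}\tilde A^*$, the equation $\tilde A\nabla R(x_0)=0$ implies $\langle\nabla R(x_0),x_0\rangle=0$, and hence $R(x_0)\le R(0)$. For the Tikhonov and pseudo-Huber functionals of [12], the gradient condition thus excludes only zero and constant backprojections, respectively.

### 4.1. Writing information into the iterates

The next lemma lets a sender who knows $w$ transmit it by a small perturbation. The signal may afterwards be shifted by an unknown multiple of a known vector.

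**Lemma 4.3 (Coding against an unknown shift).** *Let $V\ne\{0\}$ be a Euclidean space, $\nu$ a finite Borel measure on $V$, and $\eta>0$. Let $w$ be a random vector, $t$ a bounded real random variable, and $p,q$ Borel maps into $V$ with $q$ bounded. Suppose that $q=0$ or $\dim V\ge2$. Then there is a Borel map $b$ with $\sup\|b\|\le\eta$ such that*
$$z=p(w)+b(w)+t\,q(w)$$
*determines $w$, and the law of $z$ is singular with respect to $\nu$.*

*Proof.* We first find a compact null set $\mathcal K\subset V$ and a Borel map $a$ with $a(w)+tq(w)\in\mathcal K$. If $q=0$, take $\mathcal K=\{0\}$.

Otherwise, take a Kakeya set of measure zero, which exists in every dimension at least two [3]. Dilate it so that it contains a translate $a+\{s\xi:|s|\le\sup|t|\}$ for every $\xi$ with $\|\xi\|\le\sup\|q\|$. The admissible pairs $(\xi,a)$ form a compact set, so the lexicographically smallest $a$ is a Borel function of $\xi$. Evaluate it at $\xi=q(w)$.

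Let $\mathcal B$ be the set of Borel maps bounded by $\eta$, which is complete in the supremum metric. For a Borel set $H$ and $j\ge1$, let $O_{H,j}$ consist of those $b\in\mathcal B$ for which some Lipschitz function $\chi:V\to[0,1]$ satisfies
$$\mathbb E\,|\chi(z)-1_H(w)|+\int\chi\,d\nu<1/j.\tag{4.1}$$
This set is open.

To see that it is dense, take $b$ with $\sup\|b\|<\eta$ and a fine lattice $\Gamma\subset V$. Let $\gamma$ be a Borel rounding of $p+b-a$ to $\Gamma$, and put
$$b_\tau=\gamma+a-p+\tau1_H,\qquad\tau\in V.$$
For fine $\Gamma$ and small $\tau$, this map lies in $\mathcal B$ and is as close to $b$ as we wish. On the event $\{w\in H\}$ the corresponding signal $z$ lies in $Z+\tau$, where $Z=\mathcal K+\Gamma$ is a null set.

Let $\nu'$ be the sum of $\nu$ and the measure $\mathbb P(z\in\cdot\,,\,w\notin H)$. It does not depend on $\tau$. By Fubini's theorem,
$$\int_V\nu'(Z+\tau)\,d\tau=\nu'(V)\,|Z|=0.$$
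Hence $\nu'(Z+\tau)=0$ for some arbitrarily small $\tau$, and then $\chi=1_{Z+\tau}$ makes the left side of (4.1) vanish. Approximating this indicator by Lipschitz functions in $L^1(\operatorname{law}(z)+\nu)$ gives $b_\tau\in O_{H,j}$.

By Baire's theorem, one $b$ lies in $O_{H,j}$ for all $j$ and all $H$ in a countable base of open sets that includes the whole space. Each $1_H(w)$ is then an $L^1$ limit of functions of $z$, so $z$ determines $w$. When $H$ is the whole space, (4.1) shows that the minimum of the measures $\operatorname{law}(z)$ and $\nu$ has mass zero. ∎

### 4.2. Attainability and convergence

**Theorem 4.4 (Vanishing recursive loss).** *Under Assumption 4.1 the following are equivalent.*

(i) *$\tilde A^*y$ determines $A^*y$.*

(ii) *For every $\varepsilon>0$ there are Borel maps $F,G$ with $\sup_k\ell_k\le\varepsilon$ almost surely.*

(iii) *For every $K\ge0$, $\mathcal E_K(L)\to0$ as $L\to\infty$.*

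*Moreover, (iii) for a single $K$ implies (i).*

*Proof.* Write $w=x_0=\tilde A^*y$.

*(i) implies (ii).* Let $A^*y=\psi(w)$. Put $\omega_0=w$, and $\omega_k=(w,\lambda)$ for $k\ge1$. We first construct the inputs and outputs of the two maps as random variables:
$$\begin{aligned}z_k&=\tilde Ax_k,&F_k&=Ax_k+\alpha_k(\omega_k),\\ u_k&=\tilde A^*F_k-w,&G_k&=A^*F_k-\psi(w)+\beta_k(\omega_k),\end{aligned}$$
with $x_{k+1}=x_k-\mu[G_k+\lambda\nabla R(x_k)]$. We choose Borel maps $\alpha_k,\beta_k$, bounded by $\varepsilon/2$, so that:

- each of $z_k$ and $u_k$ determines $\omega_k$;
- the laws of the $z_k$ are mutually singular, and so are those of the $u_k$.

Note that $x_k,F_k,G_k$ are Borel functions of $\omega_k$. Also, $z_0$ determines $\omega_0$, because $\tilde A$ is injective on $\operatorname{rng}\tilde A^*$.

Suppose $x_k$ has been constructed. Using a linear right inverse, a small $\alpha_k$ can produce any sufficiently small perturbation of $u_k$ within $\operatorname{rng}\tilde A^*$. We obtain $\alpha_k$ from Lemma 4.3 on this space, with $q=0$ and with $\nu$ the sum of the laws of $u_0,\dots,u_{k-1}$.

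Next, for a Borel map $p$,
$$z_{k+1}=p(\omega_k)-\mu\tilde A\beta_k(\omega_k)+\lambda q(\omega_k),\qquad q(\omega_k)=-\mu\tilde A\nabla R(x_k).$$
We obtain $\beta_k$ from Lemma 4.3 on $\operatorname{rng}\tilde A$, with $\nu$ the sum of the laws of $z_0,\dots,z_k$. If $k\ge1$ or $\lambda$ is fixed, the last term is a function of $\omega_k$ and can be absorbed into $p$. In the remaining case $k=0$, the vector $q(w)$ is bounded and the rank is at least two. The lemma then makes $z_1$ determine $w$. Since $q(w)\ne0$, it also determines $\lambda$. This completes the induction.

Countably many mutually singular measures are carried by disjoint Borel sets. On the set carrying $z_k$, let $F$ be the Borel map taking $z_k$ to $F_k$. Define $G$ from the $u_k$ and $G_k$ in the same way. By induction, (1.1) almost surely reproduces the constructed sequence, and $\ell_k=\|\alpha_k\|+\|\beta_k\|\le\varepsilon$.

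*(ii) implies (iii).* Take $F,G$ from (ii) with $\varepsilon\le1$. Since the data are bounded and $\ell_k\le1$, all outputs up to step $K$ are almost surely bounded by a constant $C$ independent of $\varepsilon$.

Apply the theorems of Lusin and Tietze to the sums of the laws of the inputs. We obtain continuous maps $F',G'$, bounded by $C$, which agree with $F,G$ at all inputs up to step $K$ with probability at least $1-\varepsilon$. On that event the iterates and losses are unchanged. Elsewhere the losses are bounded independently of $\varepsilon$. Thus $J_K(F',G')\lesssim\varepsilon$.

Finally, $J_K$ involves finitely many compositions on a compact set of data. It is therefore continuous under locally uniform approximation of $F',G'$, and we may approximate them by Lipschitz maps.

*(iii) for one $K$ implies (i).* Since $A^*y=A^*F(\tilde Aw)-A^*r_0$,
$$\big\|A^*y-\big[A^*F(\tilde Aw)-G(\tilde A^*F(\tilde Aw)-w)\big]\big\|\le\ell_0.$$
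Hence $A^*y$ is an $L^1$ limit of Borel functions of $w$. ∎

The final approximation in (iii) can equally be made by ReLU networks. If $y$ has a density, condition (i) is equivalent to $\operatorname{rng}A\subset\operatorname{rng}\tilde A$, because the conditional law of $y$ given $\tilde A^*y$ then has a density on a translate of $\ker\tilde A^*$. The criterion involves the null space of $\tilde A^*$, and not that of $\tilde A$.

**Corollary 4.5 (Convergence near $\hat x$).** *Suppose Assumption 4.1 and (i) hold. Let $R$ be strongly convex with Lipschitz gradient, and let $\mu\le(\|A\|^2+\lambda_+\operatorname{Lip}\nabla R)^{-1}$. For every $\varepsilon>0$ there are continuous $F,G$ such that, with probability at least $1-\varepsilon$, we have $\sup_k\ell_k\le\varepsilon$ and the iterates become constant at a point within $\varepsilon$ of $\hat x$.*

*Proof.* Run the construction above with losses at most $\eta$. The accurate gradient step is a contraction with a factor $\theta<1$ that is uniform in $(y,\lambda)$. Therefore
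$$\|x_K-\hat x\|+\|\nabla\mathcal L(x_K)\|\le C(\theta^K+\eta),$$
with $C$ independent of $K$ and $\eta$.

At a step $K\ge1$, replace $G_K$ by $-\lambda\nabla R(x_K)$. This is a function of $\omega_K$, and hence of $u_K$. Then $x_k=x_K$ for all $k\ge K$, and the adjoint loss there is at most $\|\nabla\mathcal L(x_K)\|+\|A\|\eta$. Take $K$ large and $\eta$ small. Only the inputs up to step $K$ occur, so the Lusin–Tietze argument makes the maps continuous. ∎

By Proposition 3.1(a), the exceptional set of data cannot in general be removed.

## 5. The cost of a recursive correction

The preceding proof gives no control of Lipschitz constants. To obtain it we return to Assumption 2.1, which is in force throughout this section.

### 5.1. Geometric estimates

We use two known results.

**Small Kakeya sets.** For every $m\ge2$ there is a Kakeya set $\mathcal K\subset\mathbb R^m$ with
$$|\mathcal K^\delta|\lesssim(\log(1/\delta))^{1-m}\tag{5.1}$$
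for all small $\delta$. This is due to Keich [10] for $m=2$, and to Fernández-Delgado and de la Salle [6] in general.

**Tube estimate.** Fix $\vartheta>0$. Let $\mathbb T$ be a family of $\delta$-tubes in a unit ball of $\mathbb R^m$ with $\delta$-separated directions. Let $Z$ be measurable with $|Z\cap T|\ge\vartheta|T|$ for all $T\in\mathbb T$. Then, for small $\delta$,
$$|Z|\ge\kappa(\delta)\sum_{T\in\mathbb T}|T|.\tag{5.2}$$
For $m=2$ this holds with $\kappa(\delta)=c_\vartheta/\log(1/\delta)$, by Córdoba [5]. For $m=3$ it holds with $\kappa(\delta)=c_{\vartheta,s}\delta^s$ for every $s>0$, by Wang and Zahl [16, Theorem 1.2].

### 5.2. Lower bounds

The map $f$ in (2.1) must be small on most of $\Omega$, and large where the first iterate lands. We show that the latter set cannot have too little volume.

**Proposition 5.1 (Volume obstruction).** *For large $L$:*

(a) *if $\lambda$ is fixed, then $\mathcal E_1(L)\gtrsim L^{-m/(m+1)}$;*

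(b) *if $\lambda$ is free, then $\mathcal E_1(L)\gtrsim1$ for $m=1$, and $\mathcal E_1(L)\gtrsim(\log L)^{-1/2}$ for $m=2$;*

(c) *if $\lambda$ is free and (5.2) holds in $\mathbb R^m$ with $\kappa(\delta)=c_{\vartheta,s}\delta^s$ for all $\vartheta,s>0$, then $\mathcal E_1(L)\ge c_sL^{-s}$ for every $s>0$.*

*Proof.* By Lemma 2.2, after changing $L$ by a constant factor, it suffices to bound $\mathbb E\varphi$ for $L$-Lipschitz $f$ and Borel $b$. In (c) we may assume $s<1$. Every claimed bound is then of larger order than $1/L$, so it suffices to prove it for
$$\varepsilon=\max\{\mathbb E\varphi,1/L\}.$$
We may also assume that $\varepsilon$ is smaller than any given positive constant.

*Step 1: good cubes.* The average of $\varphi$ over $U\times\Lambda_0$ is $O(\varepsilon)$. Put $h=C_1\varepsilon$, with $C_1\ge1$ so large that $\varphi>h$ on at most one eighth of $U\times\Lambda_0$.

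Call a pair $(v,\lambda)\in U\times\Lambda_0$ good if $\varphi(v,\lambda)\le h$. Call $v$ good if $(v,\lambda)$ is good for at least half of $\Lambda_0$. Divide $U$ into equal cubes $Q$ with side between $h$ and $2h$, and call a cube good if at least half of its points are good. At most a quarter of $U$ is bad, so at least half of the cubes are good. Their number is $\gtrsim h^{-m}$.

For each good cube put
$$Z_Q=\{M_\lambda v+b(v):v\in Q,\ (v,\lambda)\text{ good}\}.$$
Let $0<\delta\le\min\{h,d/(4L)\}$. For small $h$, the set $Z_Q^\delta$ lies in $\Omega$, and on it $\|f\|\ge d-h-L\delta\ge d/2$. Since $\mathbb E\|f(v)\|\le\varepsilon$,
$$\Big|\bigcup_Q Z_Q^\delta\Big|\lesssim h.\tag{5.3}$$

*Step 2: fixed parameter.* Take $\delta=\min\{h,d/(4L)\}$. Each $Z_Q^\delta$ contains a ball of radius $\delta$ and lies within $2h$ of $M_\lambda Q$. As $M_\lambda$ is invertible, these sets have bounded overlap. Thus (5.3) gives $h^{-m}\delta^m\lesssim h$. For small $h$ this excludes $\delta=h$, and leaves $h^{m+1}\gtrsim L^{-m}$. This proves (a).

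*Step 3: free parameter.* Take $\delta=h/L$, so that $\delta\ge L^{-2}$. If $z\in Z_Q^\delta$, there is a pair $(v,\lambda)\in Q\times\Lambda_0$ with
$$\|z-M_\lambda v\|\le2h,\qquad\|f(z)-Dv\|\le2h.$$
Since $\Xi$ is bi-Lipschitz, any two cubes whose sets $Z_Q^\delta$ contain $z$ are at distance $O(h)$. The overlap is again bounded.

Let $m\ge2$ and fix a good cube. Its good points have measure $\gtrsim h^m$. Its points with direction within $\delta$ of a given one have measure $\lesssim h\delta^{m-1}$. Hence there are $\gtrsim(h/\delta)^{m-1}$ good points with $\delta$-separated directions.

For each such $v$, the map
$$\lambda\mapsto M_\lambda v+b(v)=M_0v+b(v)-\mu\lambda v,\qquad\lambda\in\Lambda_0,$$
traces a segment parallel to $v$. Its length lies between a positive constant and one, and at least half of it belongs to $Z_Q$. The midpoints of these segments are within $O(h)$ of each other.

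Extend the segments to unit length about their midpoints. The resulting $\delta$-tubes lie in a unit ball, and $Z_Q^\delta$ fills a fixed fraction of each. By (5.2),
$$|Z_Q^\delta|\gtrsim\kappa(\delta)\,h^{m-1}.$$
For $m=1$, a single segment gives the same bound with $\kappa=1$.

Summing over the good cubes and using (5.3), we find $\kappa(\delta)/h\lesssim h$, that is, $\varepsilon^2\gtrsim\kappa(\delta)$. Since $\delta\ge L^{-2}$, this proves (b) and (c). ∎

No regularity of $G$ beyond measurability was used.

### 5.3. Upper bounds

For the converse we arrange that inputs requiring different outputs stay apart. Let $0<\rho\le h$, with $h$ small. An *$(h,\rho)$-code* consists of:

- a finite partition of the support of $v$, up to a null set, into cells $Q$ of diameter $O(h)$, with a chosen point $v_Q$ in each;
- an $O(1/\rho)$-Lipschitz map $b:Y\to Y$ with $\sup\|b\|\lesssim h$;
- a set $\mathcal G$ of pairs $(v,\lambda)$ in the support, of probability $1-O(h)$, such that the sets
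$$C_0=\{v:(v,\lambda)\in\mathcal G\},\qquad C_Q=\{M_\lambda v+b(v):(v,\lambda)\in\mathcal G,\ v\in Q\}$$
are pairwise at distance at least $\rho$.

Put $a_1=1$, and $a_K=36^{-K}/4$ for $K\ge2$.

**Lemma 5.2 (From codes to corrections).** *If an $(h,\rho)$-code exists, then for each $K\ge1$ we have $\mathcal E_K(C/\rho)\lesssim h^{a_K}$, with $C$ independent of $h$ and $\rho$.*

*Proof.* We treat $K=1$ here and $K\ge2$ in Appendix A. Put $f=0$ on $C_0$ and $f=Dv_Q$ on $C_Q$. This map is bounded and $O(1/\rho)$-Lipschitz. Extend it to $Y$ with the same properties, by extending and truncating each coordinate. Define
$$F=S+f,\qquad G(u)=A^*r-\mu^{-1}\tilde A^*P^{-1}b(N^{-1}r),\quad r=P^{-1}\tilde Au.\tag{5.4}$$
The adjoint loss is $O(h)$ at every residual.

On $\mathcal G$, the first forward loss vanishes and $r_0=Nv$. Thus (2.2) holds with $e=\tilde A^*P^{-1}b$, and $Be=0$. The second forward loss is $\|D(v_Q-v)\|\lesssim h$. Outside $\mathcal G$, all losses are bounded. ∎

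We will construct discontinuous maps $b_0$ and then cut them off. Suppose $\|b_0\|\lesssim h$, and $b_0$ is $O(1)$-Lipschitz on each component of the complement of a closed set $\Sigma$. Then
$$b=b_0\min\{1,\operatorname{dist}(\cdot,\Sigma)/\eta\}\tag{5.5}$$
is $O(1+h/\eta)$-Lipschitz and equals $b_0$ outside $\Sigma^\eta$.

**Lemma 5.3 (Lattice code).** *If $\lambda$ is fixed, there is an $(h,h^{1+1/m})$-code for every small $h$.*

*Proof.* Let $\pi$ denote rounding to $h\mathbb Z^m$. Take as cells the level sets of $\pi(M_\lambda v)$, and put $b_0(v)=\pi(M_\lambda v)-M_\lambda v$. Apply (5.5) to the cell boundaries with $\eta=h^2$. The result is $O(1/h)$-Lipschitz and differs from $b_0$ with probability $O(h)$.

Let $\rho=h^{1+1/m}$. Let $\mathcal G$ be the event that $b(v)=b_0(v)$ and $\operatorname{dist}(v,h\mathbb Z^m)\ge\rho$. The second condition fails with probability $O((\rho/h)^m)=O(h)$. The nonempty sets $C_Q$ are distinct lattice points, so the separation holds. ∎

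**Lemma 5.4 (Kakeya code).** *Let $\lambda$ be free, let $m\ge2$, and let $\mathcal K\subset\mathbb R^m$ be a Kakeya set of measure zero. For every small $\delta$ there is an $(h,h\delta)$-code with $h\asymp|\mathcal K^\delta|^{1/2}+\delta$. The constants may depend on $\mathcal K$.*

*Proof.* Choose $h$ of the stated order with $1/h$ an integer. Let the support of $v$ lie in $[-t_0,t_0]^m$, with $t_0$ an integer, and put $\sigma_0=\mu\lambda_+t_0$.

*Step 1: normalising the set.* Dilate $\mathcal K$ so that, for each $\xi\in[0,1]^{m-1}$, it contains a segment of direction $(1,\xi)$ whose first coordinate covers an interval of length $2\sigma_0+1$. That interval contains $[j-\sigma_0,j+\sigma_0]$ for one of finitely many integers $j$. Replacing $\mathcal K$ by a finite union of translates, we obtain a bounded map $a$ with
$$(\sigma,a(\xi)+\sigma\xi)\in\mathcal K\qquad\text{for }|\sigma|\le\sigma_0,\ \xi\in[0,1]^{m-1}.$$
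These changes increase $|\mathcal K^\delta|$ by at most a constant factor. By a covering argument, so does replacing $\delta$ by a constant multiple.

*Step 2: compressing each cell.* Divide $[-t_0,t_0]^m$ according to which coordinate has the largest modulus. We describe the part where this is the first coordinate; the others are treated by permuting coordinates.

Write $v=t(1,u)$ with $u\in[-1,1]^{m-1}$. A grid of mesh $h$ in $(t,u)$ gives $O(h^{-m})$ cells of diameter $O(h)$. Pick $v_Q$ in each cell $Q$, within the support if possible. On $Q$ write $u=u_Q+h\xi$ with $\xi\in[0,1)^{m-1}$, and let $\bar\xi$ be $\xi$ rounded down to $\delta\mathbb Z^{m-1}$.

For vectors $\tau_Q\in[0,h]^m$ to be chosen, define
$$b_0(v)=M_0(v_Q-v)+(0,h\,a(\bar\xi))+\tau_Q,$$
and put $b_0=0$ outside the cube. Then $\|b_0\|\lesssim h$. With $\sigma=-\mu\lambda t$ and $T_Q(\sigma,\zeta)=(\sigma,\sigma u_Q+h\zeta)$, we have
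$$z:=M_\lambda v+b_0(v)=\tau_Q+M_0v_Q+T_Q\big(\sigma,a(\bar\xi)+\sigma\xi\big).$$
Hence $z\in\tau_Q+W_Q$, where $W_Q=M_0v_Q+T_Q(\mathcal K^{C\delta})$ for a constant $C$.

Put $\rho=h\delta$. Since $\det T_Q=h^{m-1}$ and $\|T_Q^{-1}\|\lesssim1/h$,
$$\sum_Q|W_Q^\rho|\lesssim h^{-m}h^{m-1}|\mathcal K^\delta|\lesssim h.\tag{5.6}$$

*Step 3: separating the cells.* Draw the $\tau_Q$ independently and uniformly. Say that a pair $(v,\lambda)$ with $v\in Q$ *collides* if $z\in\tau_{Q'}+W_{Q'}^\rho$ for some $Q'\ne Q$. Let
$$\Psi(z')=\sum_{Q'}\mathbb P\big(z'\in\tau_{Q'}+W_{Q'}^\rho\big),\qquad z'\in Y.$$
By (5.6), $\int\Psi\lesssim h$. Conditioning on $v$, $\lambda$ and $\tau_Q$ shows that a collision has probability at most $\mathbb E\Psi(z)$.

Given $(v,\lambda)$, the point $z$ is uniform on a cube of side $h$ within $O(h)$ of $M_\lambda v$. Its unconditional density at $z'$ is therefore at most
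$$h^{-m}\,\mathbb P\big(\|M_\lambda v-z'\|\le Ch\big)\lesssim1.$$
Here we used that $M_\lambda^{-1}$ is uniformly bounded, and that $v$ has a bounded density and is independent of $\lambda$. Thus $\mathbb E\Psi(z)\lesssim h$. We fix the $\tau_Q$ so that a collision has probability $O(h)$.

*Step 4: the cutoff.* The map $b_0$ is affine, with linear part $-M_0$ or $0$, on each component of the complement of $O(1/(h\delta))$ hyperplanes. Apply (5.5) with $\eta=h^2\delta$. The result is $O(1/\rho)$-Lipschitz and differs from $b_0$ with probability $O(h)$.

Let $\mathcal G$ be the event that $b(v)=b_0(v)$, that there is no collision, and that $v$ lies in none of the sets $\tau_Q+W_Q^\rho$. By (5.6), the last condition also fails with probability $O(h)$. Since $C_Q\subset\tau_Q+W_Q$, the last two conditions give the required separation. ∎

### 5.4. Optimal rates

**Theorem 5.5 (Cost of a recursive correction).** *Let Assumption 2.1 hold, let $K\ge1$, and let $L$ be large. Recall that $a_1=1$ and $a_K=36^{-K}/4$ for $K\ge2$.*

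(a) *If $\lambda$ is fixed, then*
$$L^{-m/(m+1)}\lesssim\mathcal E_K(L)\lesssim L^{-a_Km/(m+1)}.$$

(b) *If $\lambda$ is free and $m=1$, then $\mathcal E_K(L)\asymp1$.*

(c) *If $\lambda$ is free and $m=2$, then*
$$(\log L)^{-1/2}\lesssim\mathcal E_K(L)\lesssim(\log L)^{-a_K/2}.$$

(d) *If $\lambda$ is free and $m\ge3$, then $\mathcal E_K(L)\lesssim(\log L)^{-a_K(m-1)/2}$. For $m=3$ we also have*
$$\mathcal E_K(L)\ge c_sL^{-s}\qquad\text{for every }s>0.\tag{5.7}$$

(e) *Let $\lambda$ be free and $m\ge2$. The tube estimate assumed in Proposition 5.1(c) implies (5.7). Conversely, if (5.7) holds for one problem satisfying Assumption 2.1 and one $K$, then every Kakeya set in $\mathbb R^m$ has Minkowski dimension $m$.*

*In particular, the bounds in (a) and (c) match for $K=1$.*

*Proof.* Since $\mathcal E_K\ge\mathcal E_1$, all lower bounds follow from Proposition 5.1 and the cited cases of (5.2). The upper bound in (a) follows from Lemmas 5.2 and 5.3. For (b), take $F=G=0$.

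For free $\lambda$ and a Kakeya set $\mathcal K$ of measure zero, Lemma 5.4 has $\rho\gtrsim\delta^2$. Lemma 5.2 therefore gives
$$\mathcal E_K(C\delta^{-2})\lesssim\big(|\mathcal K^\delta|^{1/2}+\delta\big)^{a_K}.\tag{5.8}$$
Inserting (5.1) proves the upper bounds in (c) and (d).

Finally, suppose a Kakeya set has lower Minkowski dimension less than $m$. Then $|\mathcal K^\delta|\le\delta^{2c}$ for some $c\in(0,1]$ along a sequence $\delta\to0$. By (5.8), $\mathcal E_K(L)\lesssim L^{-ca_K/2}$ along a sequence $L\to\infty$. This contradicts (5.7). ∎

**Remark 5.6.** Part (b) shows that the rank condition in Assumption 4.1 cannot be dropped. Part (e) explains the restriction to $m\le3$ in the unconditional lower bounds for free $\lambda$. A proof of the Hausdorff dimension conjecture in $\mathbb R^4$ has been announced [14], but we need the tube form and do not use it. We know of no published proof of the Minkowski conjecture for $m\ge5$.

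**Remark 5.7.** Consider the downsampling example with four pixels and two measurements. The smallest Lipschitz constant that allows $J_1\le\varepsilon$ has order $\varepsilon^{-3/2}$ for a fixed parameter, and is $\exp(\Theta(\varepsilon^{-2}))$ for a free one. In the latter case, a forward network whose layers have uniformly bounded Lipschitz constants needs depth at least of order $\varepsilon^{-2}$, whatever its width.

## 6. Conclusion

We have examined when the hypothesis of the convergence theorem in [12] can be met. In the Tikhonov setting of Assumption 2.1, the losses cannot be small for all data, nor on average along accurate trajectories. Along the correction's own trajectories, under Assumption 4.1, they can be made small in the mean exactly when $\tilde A^*y$ determines $A^*y$. In the Tikhonov setting the necessary Lipschitz constant is polynomial in the inverse loss for a fixed regularisation parameter. For a free parameter it is exponential in a power of the inverse loss when $m=2$, and superpolynomial when $m=3$.

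These results concern the best attainable loss. We do not claim that a training algorithm finds our corrections, or that they are cheaper to evaluate than $A$. The lower bounds limit what the losses can certify, and do not exclude accurate reconstructions obtained despite a large loss. The sharp exponents for $K\ge2$, and the sharp rate for a free parameter with $m\ge3$, remain open.

## Appendix A. Longer trajectories

We prove Lemma 5.2 for $K\ge2$. The two maps pass an approximation of $\omega=(v,\lambda)$ back and forth, losing some precision each time.

Since $\tilde A^*$ is injective, we may regard $G$ as a function of the residual. List the inputs after step zero as
$$\zeta_{2k-1}=\tilde Ax_k,\qquad\zeta_{2k}=r_k,\qquad k\ge1.$$
Let $x_k^\circ(\omega)$, $r_k^\circ(\omega)$ and $\zeta_j^\circ(\omega)$ be the corresponding quantities for accurate gradient descent from $x_0$, and let $y(\omega)=P^{-1}v$. These are polynomials in $\omega$, hence Lipschitz on bounded sets. Put
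$$h_1=h^{1/4},\qquad h_{j+1}=h_j^{1/6}.$$

*Step 1: labels.* At step zero we prescribe the outputs $Sv$ and $A^*Nv-\mu^{-1}\tilde A^*P^{-1}b(v)$, as in (5.4). Then $\zeta_1=M_\lambda v+b(v)$ and $x_1=x_1^\circ(\omega)+O(h)$.

For $v\in Q$, define the first label $\omega_1=(v_Q,\bar\lambda)$. Here $\bar\lambda=\lambda$ in the fixed case. In the free case, $\bar\lambda$ is $\lambda$ rounded down to $h_1\mathbb Z$, and we remove from $\mathcal G$ the pairs with $\|v\|<h_1$ or $\operatorname{dist}(\lambda,h_1\mathbb Z)<h_1^2$. This costs probability $O(h_1)$.

Since $\zeta_1=M_0v_Q-\mu\lambda v_Q+O(h)$, remaining inputs with the same cell and different $\bar\lambda$ are at distance at least $\mu h_1^3-O(h)\ge\rho$. Together with the code property, this shows that on $\mathcal G$ the inputs $\zeta_1$ with different labels are $\rho$-separated, from each other and from $C_0$.

For $2\le j\le2K+1$, let $\omega_j$ be $\omega_{j-1}$ rounded to $h_j\mathbb Z^{m+1}$. Then $\|\omega_j-\omega\|\lesssim h_j$, and $\omega_j$ takes $O(h_j^{-m-1})$ values. Give each value $c$ a codeword
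$$\gamma_j(c)=\zeta_j^\circ(c)+\tau_{j,c},\qquad\tau_{j,c}\in[0,h_j]^m.$$

*Step 2: prescribed outputs.* For $1\le j\le2K$, we prescribe the response to $\zeta_j$ as a function of the label $\omega_j$. For $j=2k-1$ the output of $F$ is
$$y(\omega_j)+\gamma_{j+1}(\omega_{j+1}).$$
For $j=2k$ the output of $G$ is
$$A^*r_k^\circ(\omega_j)-\mu^{-1}\tilde A^*P^{-1}\Delta_j,\qquad\Delta_j=\gamma_{j+1}(\omega_{j+1})-\zeta_{j+1}^\circ(\omega_j)=O(h_{j+1}).$$
We claim that the run with these outputs satisfies, uniformly in the translations $\tau_{j,c}$,
$$x_k=x_k^\circ(\omega)+O(h_{2k-1}),\qquad\zeta_{j+1}=\gamma_{j+1}(\omega_{j+1})+O(h_j),\qquad\ell_k\lesssim h_{2k+1}.\tag{A.1}$$

Assume the first estimate at step $k$. Subtracting $y$ from the output of $F$ gives
$$r_k=\gamma_{2k}(\omega_{2k})+O(h_{2k-1})=r_k^\circ(\omega)+O(h_{2k}).$$
The forward loss is thus $O(h_{2k})$, and the adjoint loss is $O(h_{2k+1})$. The update is
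$$x_{k+1}=x_{k+1}^\circ(\omega_{2k})+\tilde A^*P^{-1}\Delta_{2k}+O(h_{2k}).$$
This gives the first estimate at step $k+1$. Applying $\tilde A$ gives the second estimate for $j=2k$, and (A.1) follows by induction.

*Step 3: choosing the codewords.* Choose the translations successively for $j=2,\dots,2K$, and set those of stage $2K+1$ to zero. The earlier inputs $v,r_0,\zeta_1,\dots,\zeta_{j-1}$ do not depend on the translations of stage $j$.

Draw these translations independently and uniformly. For any fixed $C$, the probability that two codewords of stage $j$ are within $Ch_{j-1}$ of each other is at most a constant times
$$h_j^{-2m-2}(h_{j-1}/h_j)^m=h_j^{3m-2}\le h_j.$$
The same bound holds for the probability that an earlier input lies within $Ch_{j-1}$ of some codeword of stage $j$.

We can therefore fix the translations so that the codewords are $Ch_{j-1}$-separated and the second event has probability $O(h_j)$ over $\omega$. Remove that event from $\mathcal G$. Take $C$ large compared with the constants in (A.1). Then the inputs of stage $j$ with different labels are at distance at least $h_{j-1}\ge\rho$, from each other and from all earlier inputs arising from $\mathcal G$.

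*Step 4: extension.* On the inputs arising from $\mathcal G$, the prescribed outputs are bounded. They are $O(1/\rho)$-Lipschitz at step zero, and constant on each later set with a given stage and label. For each of the two maps, these sets and the set of step-zero inputs are pairwise $\rho$-separated. The prescriptions therefore extend to bounded $O(1/\rho)$-Lipschitz maps $F$ and $G$.

On $\mathcal G$, iteration (1.1) reproduces the prescribed run. The complement has probability $O(h_{2K})$, and the losses on it are bounded. By (A.1),
$$J_K(F,G)\lesssim h_{2K+1}=h^{a_K}.\qquad∎$$
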